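# How Much Can Innovation Bandits Save? Sharp Limits on the Gain over Expected Net Present Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

An investor choosing among technologies on stochastic experience curves can compute Gittins indices, or can simply fund the technology with the lowest expected net present cost (ENPC). Baumgärtner, Köhler-Schindler and Pless (2025) develop the first, optimal strategy and report a saving of 7% over the second in an application to electric vehicles. We determine the largest saving possible in their experience curve model, where $d\ge2$ independent technologies serve a constant demand and each cost moves only while its technology is in use. Suppose the discount rate is $\alpha$, all volatilities are at most $\sigma$, and $\kappa=\sigma/\sqrt{2\alpha}\in(0,1)$. Then no strategy saves more than the fraction
$$
s_d(\kappa)=\kappa\,\frac{d-2+(1-\kappa)^{(d-1)/\kappa}}{d-1-\kappa}<\kappa
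$$
of the cost of the ENPC strategy, whatever the learning rates. Under continuous review, the bound is attained for every $d$ and $\kappa$ by a portfolio with no learning at all. It follows from a sharp inequality for discounted bandits with independent arms and positive costs, in which each arm enters through a single moment condition.

## 1 Introduction

Managers and public agencies commonly rank technologies by the expected cost of using them indefinitely. This ranking anticipates learning, but it ignores the option to abandon a technology after bad news. Baumgärtner, Köhler-Schindler and Pless (2025), henceforth BKP, value that option by treating technologies under Wright's law as the arms of a bandit. Their optimal strategy requires the solution of a free-boundary problem for each technology. Their benchmark, the ENPC index strategy, requires only a closed-form expression that is re-evaluated as costs change.

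BKP compare the two strategies by simulation for one pair of technologies. This leaves open how far their reported gain could be improved by faster learning, by a larger portfolio, or by a different mix of young and mature technologies.

In this paper, we answer that question by proving a lower bound on the cost of every strategy, together with a portfolio that attains it. The worst case pairs one safe technology with volatile competitors that no longer learn. In particular, no choice of learning rates can push the saving above $\sigma/\sqrt{2\alpha}$.

### 1.1 Related Bandit Literature

Way et al. (2019) study static and two-period portfolios on experience curves, and BKP solve the dynamic problem. We rely on the formula of Whittle (1980) for the optimal value, in the general form of El Karoui and Karatzas (1993, 1994). Reading this formula as an expected minimum of independent surrogate costs goes back to the prevailing charges of Weber (1992). Scully and Doval (2024) and Chawla et al. (2024) compare surrogates arm by arm to obtain guarantees in search problems. Their policies fix the local decisions and then use exact indices.

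El Karoui and Meziou (2008) connect American calls on supermartingales to running maxima and convex order. Their treatment of multiplicative Lévy processes, which extends the perpetual call of McKean (1965), yields the Pareto law that appears below. Our bound against a *static* choice follows quickly from these ideas.

The *re-evaluated* ENPC strategy is harder to analyze. It switches at suboptimal times, and prevailing charges bound its cost from below, whereas we need a bound from above. Glazebrook (1982) and Katehakis and Veinott (1987) bound the loss of an inexact index rule by the size of its index errors. The ENPC strategy is also a rollout policy (Bertsekas and Castañon, 1999), and Hansson and Wahlberg (2026) bound the loss of such policies by value-approximation errors. To our knowledge, the worst-case ratio of the ENPC strategy has not been determined, even for two technologies.

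### 1.2 Summary of Contributions

We make three contributions. First, we bound the cost of the ENPC strategy relative to the optimum for every number of technologies and every profile of volatility bounds (Theorem 1). The inequality allows non-Markovian costs, jumps and periodic review, and it is sharp under continuous review. The main new tool is a surrogate cost that charges the ENPC strategy its true expected spending while still giving a lower bound on the optimum (Lemma 7).

Second, for experience curves under continuous review, we show that the gain from re-evaluating ENPC and the further gain from Gittins indices obey one joint linear constraint (Theorem 3).

Third, we show that the worst case is approached even by technologies with the same volatility and the same learning exponent $\omega\ge1$. For any $\omega>0$, this remains true to first order in the volatility (Theorem 4). Hence no increasing adjustment of ENPC that depends only on these two parameters can improve the guarantee.

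### 1.3 Outline

Section 2 sets up the problem and Section 3 states the results. Section 4 applies them to light vehicles, and Section 5 discusses their scope. Proofs are in Appendix B.

## 2 A Portfolio Problem with Endogenous Costs

### 2.1 Technology Costs

There are $d\ge2$ independent technologies. After being used for a total time $t$, technology $i$ has cost rate $C_i(t)>0$ and history $\mathcal F_i(t)$. Its ENPC is
$$
N_i(t)=\mathbb E\Big[\int_0^\infty e^{-\alpha s}C_i(t+s)\,ds\ \Big|\ \mathcal F_i(t)\Big],\qquad N_i(0)<\infty .
$$
We drop the subscript when discussing one technology. Appendix A lists the regularity assumptions.

An *experience curve* is a cost process $C(t)=f(t)e^{\sigma B(t)}$, where $f$ is positive and non-increasing, $B$ is a standard Brownian motion, and $\sigma^2<2\alpha$. Wright's law, as used by BKP, is the case
$$
f(t)=C(0)(1+t/z)^{-\omega},
$$
where $\omega\ge0$ and $z>0$ is initial cumulative deployment divided by demand. With $\gamma=\alpha-\sigma^2/2$, we have
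$$
N(t)=G(t)e^{\sigma B(t)},\qquad G(t)=\int_0^\infty e^{-\gamma s}f(t+s)\,ds. \tag{1}
$$

We say that a technology has **risk at most** $\kappa\in(0,1]$ if
$$
e^{-\alpha t}N(t)^{1/\kappa}\ \text{ is a supermartingale.} \tag{2}
$$
It has risk at most $0$ if $N$ is non-increasing. Every technology has risk at most $1$. Since $G$ is non-increasing, (1) shows that an experience curve has risk at most $\kappa$ whenever $\kappa\ge\sigma/\sqrt{2\alpha}$.

### 2.2 Objective Function and Strategies

Decisions are reviewed at times in $\mathbb T=\{0,\Delta,2\Delta,\dots\}$, with one technology used in each period. We write $\Delta=0$ and $\mathbb T=[0,\infty)$ for continuous review. If a non-anticipating strategy has used technology $i$ for a time $\zeta_i(t)$ by date $t$, its cost is
$$
\sum_{i=1}^d\mathbb E\int_0^\infty e^{-\alpha t}C_i(\zeta_i(t))\,d\zeta_i(t),\qquad \sum_i\zeta_i(t)=t.
$$
We compare three costs, all for the same $\Delta$.

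- $V^*$ is the optimal cost, which is that of the Gittins index strategy.
- $V^E$ is the cost of the ENPC index strategy (BKP, Algorithm 2), which always uses a technology with the lowest current ENPC. Ties follow the priority scheme in Appendix B.2. We write $V^E=\sum_jV_j^E$, where $V_j^E$ is the expected discounted spending on technology $j$.
- $V^S=\min_iN_i(0)$ is the cost of the best single technology, used forever.

We call $1-V^*/V^E$ the *saving*.

## 3 Sharp Bounds for Innovation Bandits

### 3.1 The Largest Possible Saving

Given $\kappa_1,\dots,\kappa_d\in[0,1]$, let $U_1,\dots,U_d$ be independent and uniform on $(0,1)$, and set
$$
P_i=(1-\kappa_i)U_i^{-\kappa_i},\qquad \rho_j=\mathbb E\Big[1\wedge\min_{i\ne j}P_i\Big].
$$
For $0<\kappa_i<1$, the variable $P_i$ is Pareto with mean one.

**Theorem 1.** *Suppose that each technology $i$ has risk at most $\kappa_i$. For every $\Delta\ge0$,*
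$$
V^*\ \ge\ \sum_{j=1}^d\rho_jV_j^E. \tag{3}
$$
*Moreover, if $a$ is an index with the smallest $\kappa_a$, then*
$$
V^*\ge\rho_a\,V^E\qquad\text{and}\qquad V^*\ge\mathbb E\big[\min_iP_i\big]\,V^S. \tag{4}
$$
*If $\Delta=0$ and all $\kappa_i<1$, each inequality in (4) is an equality for some Wright's law portfolio with $\omega_i=0$ and $\sigma_i\le\kappa_i\sqrt{2\alpha}$.*

*Proof.* See Appendix B.4. ∎

The constants in (4) differ only in that $P_a$ is replaced by its mean. In the worst case, therefore, re-evaluating ENPC is worth exactly as much as removing the risk of the least risky technology. The weight $\rho_j$ in (3) depends only on the competitors of $j$, which we use in Section 4.

**Corollary 2.** *Let $\kappa\in(0,1)$. For any $d$ experience curves with volatilities at most $\kappa\sqrt{2\alpha}$, and any $\Delta\ge0$,*
$$
1-\frac{V^*}{V^E}\le s_d(\kappa):=\kappa\,\frac{d-2+(1-\kappa)^{(d-1)/\kappa}}{d-1-\kappa},
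\qquad
1-\frac{V^*}{V^S}\le \hat s_d(\kappa):=\kappa\,\frac{d-1}{d-\kappa}.
$$
*Both bounds are attained when $\Delta=0$.*

*Proof.* See Appendix B.4. ∎

Both bounds increase to $\kappa$ as $d\to\infty$. For two technologies, the largest saving is $\kappa(1-\kappa)^{1/\kappa-1}$, which is asymptotic to $\kappa/e$ as $\kappa\to0$.

### 3.2 Re-evaluation vs. Optimization

An investor can improve on a static choice in two steps: first re-evaluate ENPC, and then replace it with the Gittins index. A large gain in the first step limits the gain in the second.

**Theorem 3.** *In the setting of Corollary 2 with $\Delta=0$, we have $V^*\le V^E\le V^S$ and*
$$
\frac{V^S-V^E}{\hat s_d(\kappa)}+\frac{V^E-V^*}{s_d(\kappa)}\ \le\ V^S. \tag{5}
$$
*For each of the two terms on the left, there is a portfolio in which that term alone equals $V^S$.*

*Proof.* See Appendix B.5. ∎

### 3.3 Technologies with Identical Parameters

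The portfolio that attains $s_d(\kappa)$ mixes safe and volatile technologies. One might hope to avoid this case by adding a volatility premium to ENPC. However, a young technology can play the role of the safe one, because learning lowers its ENPC before noise can raise it.

**Theorem 4.** *Let $\Delta=0$, $\omega>0$ and $\kappa=\sigma/\sqrt{2\alpha}\in(0,1)$. Let $\bar s(\omega,\sigma)$ be the supremum of the saving over portfolios of $d$ Wright's law technologies that all have parameters $(\omega,\sigma)$, with arbitrary initial costs and deployments.*

1. *If $\omega\ge1$, then $\bar s(\omega,\sigma)=s_d(\kappa)$.*
2. *For any fixed $\omega>0$, $\alpha$ and $d$, we have $\bar s(\omega,\sigma)/s_d(\kappa)\to1$ as $\sigma\to0$.*

*Proof.* See Appendix B.6. ∎

On these portfolios, any index $F(N;\omega,\sigma)$ that is continuous and strictly increasing in $N$ makes the same choices as ENPC. By part 1, the worst-case saving over such a rule, among Wright's law portfolios with volatilities at most $\sigma$, is at least $s_d(\kappa)$. Unadjusted ENPC thus has the best guarantee in this class.

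## 4 Application to Light Vehicles

BKP use $\sigma=0.103$ for battery-electric vehicles (BEVs). Table 1 evaluates Corollary 2 at this volatility.

**Table 1: Largest possible saving for experience curves with volatility at most 0.103.**

| Discount rate | $d=2$ | $d=3$ | $d=10$ | $d\to\infty$ |
|---|---|---|---|---|
| 1% | 44.8% | 58.9% | 70.4% | 72.8% |
| 2% | 26.1% | 36.8% | 48.6% | 51.5% |
| 5% | 14.4% | 21.2% | 30.0% | 32.6% |
| 10% | 9.6% | 14.4% | 21.0% | 23.0% |

The combustion engine (ICE) in their application has a mean-reverting cost, so it is not an experience curve. We can still apply (3) by assigning it the trivial risk bound $1$. This gives
$$
V^*\ge\big(1-s_2(\kappa_{\rm BEV})\big)V^E_{\rm ICE}.
$$
The saving is therefore at most $s_2(\kappa_{\rm BEV})$ plus the share of ENPC spending that goes to BEVs. That share is zero in BKP's simulations, which use a 1% discount rate. Their 7% saving is thus about one sixth of the ceiling of 44.8%.

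## 5 Discussion

### 5.1 Implications for Investors

The bounds can be evaluated before any free boundary is computed, and they need no estimate of learning rates. If $s_d(\kappa)$ is small, then ENPC is close to optimal. The static bound also holds under non-negative switching costs, since these can only raise $V^*$ and leave $V^S$ unchanged.

### 5.2 Limits and Future Work

Like BKP, we assume that idle technologies receive no shocks. If shocks arrive in calendar time, as in Lafond et al. (2018), no bound below 100% holds uniformly in $d$.

To see this, take one noiseless technology with $\omega=2$ and ENPC $1/2$, and $d-1$ technologies with $\omega=0$, volatility $\sigma>0$ and ENPC $1$. As $z\to0$, the ENPC strategy pays almost the whole cost of the first technology before the others have moved, so $\liminf V^E\ge1/2$. Always using the cheapest of the others costs $\gamma\int_0^\infty e^{-\alpha t}\,\mathbb E\min_{i\ge2}e^{\sigma B_i(t)}\,dt$, which tends to zero as $d\to\infty$.

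We have not determined the best constant for a fixed $\Delta>0$, or the exact value of $\bar s(\omega,\sigma)$ for $\omega<1$.

## 6 Conclusion

For independent experience curves that evolve only while in use, the largest gain from Gittins indices over ENPC under continuous review is an explicit function of $d$ and $\sigma/\sqrt{2\alpha}$. Learning rates affect which technology should be funded, but they cannot raise the gain above this ceiling.

## A Model Assumptions

| Name | Assumption |
|---|---|
| Information | The filtrations $\mathcal F_i$ are independent, trivial at time $0$, and quasi-left-continuous, and they satisfy the usual conditions. Brownian filtrations qualify. |
| Costs | Each $C_i$ is positive and progressively measurable, with known law and $N_i(0)<\infty$. We use the càdlàg version of $N_i$. |
| Endogeneity | A technology evolves only while it is used. |
| Demand | Demand is constant and normalized to one. Technologies are perfect substitutes. |
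| Strategies | For $\Delta=0$, strategies are the allocation strategies of El Karoui and Karatzas (1994), as in BKP. |

## B Proofs

Stopping times take values in $\mathbb T\cup\{\infty\}$. Any term with a factor $e^{-\alpha\tau}$ is zero on $\{\tau=\infty\}$.

### B.1 The optimal cost

We use the following comparison repeatedly. If $(A_i)$ and $(A_i')$ are two families of independent, non-negative, integrable variables, then
$$
\mathbb E[A_i\wedge K]\ge\mathbb E[A_i'\wedge K]-\epsilon_i\ \ \text{for all } i \text{ and } K\ge0
\quad\Longrightarrow\quad
\mathbb E\min_iA_i\ge\mathbb E\min_iA_i'-\sum_i\epsilon_i. \tag{B1}
$$
To prove it, replace one variable at a time and take $K$ to be the minimum of the others.

For one technology and a retirement cost $K\ge0$, define
$$
L(K)=\inf_\tau\mathbb E\Big[\int_0^\tau e^{-\alpha t}C(t)\,dt+Ke^{-\alpha\tau}\Big]
=N(0)-\sup_\tau\mathbb E\big[e^{-\alpha\tau}(N(\tau)-K)\big]. \tag{B2}
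$$
The function $L$ is concave and non-decreasing, with $0\le L(K)\le K\wedge N(0)$. As $K\to\infty$, nearly optimal stopping times tend to infinity in probability, so $L(K)\to N(0)$. Hence $L(K)=\mathbb E[Y^*\wedge K]$ for a non-negative variable $Y^*$ with mean $N(0)$.

**Lemma 5 (Whittle's formula).** *With independent $Y_1^*,\dots,Y_d^*$, we have $V^*=\mathbb E\min_iY_i^*$.*

*Proof.* For bounded costs, the published formula states that $V^*=\int_0^\infty\prod_iL_i'(K)\,dK$, which is the claim. See Whittle (1980) and El Karoui and Karatzas (1993) for $\Delta>0$, and El Karoui and Karatzas (1994) for $\Delta=0$. To match their reward formulation, subtract the costs from a large constant.

In general, replace $C_i$ by $C_i\wedge n$ and put $\epsilon_i=\mathbb E\int_0^\infty e^{-\alpha t}(C_i(t)-n)^+dt$. This changes $L_i$ by at most $\epsilon_i$. Since $\zeta_i(t)\le t$, it changes the cost of any strategy by at most $\sum_i\epsilon_i$. Apply (B1) and let $n\to\infty$. ∎

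### B.2 The cost of the ENPC strategy

Let $\bar N_i(u)=\sup\{N_i(t):t\in\mathbb T,\ t\le u\}$. We use the standard construction of an index strategy with priorities (Mandelbaum, 1987). The strategy works through the pairs $(i,u)$ of technology and usage time in lexicographic order of $(\bar N_i(u),i,u)$. Thus it interrupts a technology only when that technology's ENPC sets a new record, and ties between records go to the lowest label.

Let $T_1,\dots,T_d$ be exponential with rate $\alpha$, independent of each other and of the technologies. Define
$$
S_i=\bar N_i(T_i),\qquad H_i=C_i(T_i)/\alpha,\qquad S_{\min}=\min_iS_i,
$$
and let $I$ be the lowest label with $S_I=S_{\min}$.

**Lemma 6.** *For every $j$, we have $V_j^E=\mathbb E[H_j;\,I=j]$.*

*Proof.* Let $\lambda_i(m)$ be the length of $\{u:\bar N_i(u)\le m\}$. The pair $(j,u)$ is reached at the possibly infinite date
$$
u+\sum_{i<j}\lambda_i(m)+\sum_{i>j}\lambda_i(m-),\qquad m=\bar N_j(u).
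$$
We have $\mathbb Ee^{-\alpha\lambda_i(m)}=\mathbb P(S_i>m)$ and $\mathbb Ee^{-\alpha\lambda_i(m-)}=\mathbb P(S_i\ge m)$. Put
$$
g_j(m)=\prod_{i<j}\mathbb P(S_i>m)\prod_{i>j}\mathbb P(S_i\ge m).
$$
By independence,
$$
V_j^E=\mathbb E\int_0^\infty e^{-\alpha u}C_j(u)g_j(\bar N_j(u))\,du=\mathbb E[H_jg_j(S_j)]=\mathbb E[H_j;\,I=j].\qquad∎
$$

### B.3 A surrogate cost

The next lemma is the core of the argument. Its proof divides the payoff by a power of the state, as in Beibel and Lerche (1997), and weights a supermartingale by a function of its past records, in the spirit of Azéma and Yor (1979).

**Lemma 7.** *Let $\Delta>0$. Consider a technology with risk at most $\kappa\in[0,1]$, and let $P=(1-\kappa)U^{-\kappa}$. There is a random variable $Y$, defined jointly with $S$, such that:*

- *(a) $\mathbb E[g(S)Y]=\mathbb E[g(S)H]$ for all bounded measurable $g$;*
- *(b) $(1-\kappa)S\le Y\le S$;*
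- *(c) $\mathbb E[Y\wedge K;\,S\in J]\ge\mathbb P(S\in J)\,\mathbb E[mP\wedge K]$ for all $m,K>0$, where $J=(m,\infty)$ or $J=[m,\infty)$;*
- *(d) $\mathbb E[Y\wedge K]\le L(K)$ for all $K>0$.*

*Proof.* If $\kappa=0$, then $S=N(0)$, and $Y=N(0)$ has all four properties by (B2). Assume $\kappa>0$ and put $p=1/\kappa$.

**Construction.** Let $\theta_0=0$, and let $\theta_{n+1}$ be the first review after $\theta_n$ at which $N$ exceeds $N(\theta_n)$. Set
$$
R_n=N(\theta_n),\qquad w_n=e^{-\alpha\theta_n},\qquad r_n=R_{n+1}/R_n>1,\qquad X_n=w_nR_n^p.
$$
On $\{\theta_n=\infty\}$, we put $w_n=0$ and $R_n=2R_{n-1}$. Write $\mathbb E_n$ for expectation given $\mathcal F(\theta_n)$. By (2) and optional sampling, $(X_n)$ is a supermartingale. Since $\theta_n\ge n\Delta$, both $\mathbb Ew_n$ and $\mathbb E[w_nR_n]$ tend to zero. Define
$$
q_n=\mathbb E_n[w_n-r_n^pw_{n+1}]\ge0,\qquad q_n'=(r_n^p-1)w_{n+1}\ge0,\qquad y_n=R_n\frac{r_n^p-r_n}{r_n^p-1}.
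$$
We specify the joint law of $(S,Y)$ by
$$
\mathbb E\,g(S,Y)=\sum_{n\ge0}\mathbb E\big[q_n\,g(R_n,R_n)+q_n'\,g(R_n,y_n)\big]. \tag{B3}
$$

**Properties (a) and (b).** We have $S=R_n$ on $\{\theta_n\le T<\theta_{n+1}\}$. Therefore
$$
\mathbb Eg(S)=\sum_n\mathbb E[g(R_n)(w_n-w_{n+1})],\qquad
\mathbb E[g(S)H]=\sum_n\mathbb E[g(R_n)(w_nR_n-w_{n+1}R_{n+1})].
$$
By the definitions above,
$$
\mathbb E_n[q_n+q_n']=\mathbb E_n[w_n-w_{n+1}],\qquad
\mathbb E_n[q_nR_n+q_n'y_n]=\mathbb E_n[w_nR_n-w_{n+1}R_{n+1}].
$$
So (B3) is a probability law with the correct first marginal, and (a) holds. Property (b) follows from $r^p-1\ge p(r-1)$.

**Property (c).** If $\kappa=1$, then $P=0$ and there is nothing to prove. Otherwise let $\ell(x)=\mathbb E[xP\wedge K]$, so that $\ell(x)\le x\wedge K$. Fix $r>1$. Given $U\le r^{-p}$, the variable $P$ has the law of $rP$. Given $U>r^{-p}$, it has mean $(r^p-r)/(r^p-1)$. Jensen's inequality on the second event gives
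$$
(r_n^p-1)(y_n\wedge K)\ge r_n^p\,\ell(R_n)-\ell(R_{n+1}).
$$
Together with $R_n\wedge K\ge\ell(R_n)$, this yields
$$
\mathbb E_n\big[q_n(R_n\wedge K)+q_n'(y_n\wedge K)\big]\ge\mathbb E_n\big[w_n\ell(R_n)-w_{n+1}\ell(R_{n+1})\big].
$$
Let $\nu$ be the first $n$ with $R_n\in J$. Multiply by $\mathbf 1_{\{R_n\in J\}}=\mathbf 1_{\{n\ge\nu\}}$, take expectations, and sum over $n$. The right side telescopes, so
$$
\mathbb E[Y\wedge K;\,S\in J]\ge\mathbb E[w_\nu\ell(R_\nu);\,\nu<\infty]\ge\ell(m)\,\mathbb E[w_\nu;\,\nu<\infty]=\ell(m)\,\mathbb P(S\in J).
$$

**Property (d).** By (a), $\mathbb EY=N(0)$. In view of (B2), it suffices to show that every stopping time $\tau$ satisfies
$$
\mathbb E[e^{-\alpha\tau}(N(\tau)-K)]\le\mathbb E(Y-K)^+. \tag{B4}
$$

Let $K'=K/(1-\kappa)$, and let $\eta$ be the first review at which $N\ge K'$. Both are infinite if $\kappa=1$. We first reduce to the case $\tau\le\eta$. Young's inequality $u\le1-\kappa+\kappa u^p$ gives, for $x\ge K'$ and $u\ge0$,
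$$
xu-K\le(x-K')u+\kappa K'u^p.
$$
On $\{\eta<\tau\}$, apply this with $x=N(\eta)$ and $u=N(\tau)/x$. Both $e^{-\alpha t}N(t)$ and $e^{-\alpha t}N(t)^p$ are supermartingales, so on this event
$$
\mathbb E\big[e^{-\alpha\tau}(N(\tau)-K)\mid\mathcal F(\eta)\big]\le e^{-\alpha\eta}(x-K'+\kappa K')=e^{-\alpha\eta}(N(\eta)-K).
$$
We may therefore replace $\tau$ by $\tau\wedge\eta$.

The function $h(x)=(x-K)^+/x^p$ is bounded, and it is non-decreasing below $K'$. Put $h_n=h(R_n)$, $\delta_0=h_0$, and $\delta_n=(h_n-h_{n-1})^+$ for $n\ge1$. On $\{\theta_n\le\tau<\theta_{n+1}\}$, either $\tau=\eta$ and $N(\tau)=R_n$, or $N(\tau)\le R_n<K'$. In both cases,
$$
h(N(\tau))\le h_n\le\delta_0+\dots+\delta_n.
$$
Optional sampling now gives
$$
\mathbb E[e^{-\alpha\tau}(N(\tau)-K)]
\le\sum_n\mathbb E\big[\delta_n\mathbf 1_{\{\theta_n\le\tau\}}e^{-\alpha\tau}N(\tau)^p\big]
\le\sum_n\mathbb E[\delta_nX_n]. \tag{B5}
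$$

It remains to bound the right side of (B4) from below. We have
$$
\mathbb E[q_n(R_n-K)^+]=\mathbb E[h_n(X_n-X_{n+1})].
$$
Also, $q_n'(y_n-K)=w_{n+1}[r_n^p(R_n-K)-(R_{n+1}-K)]$. Since $(u-v)^+\ge(u^+-v^+)^+$ for all real $u$ and $v$,
$$
q_n'(y_n-K)^+\ge X_{n+1}(h_n-h_{n+1})^+=X_{n+1}(h_n-h_{n+1}+\delta_{n+1}).
$$
Inserting both expressions into (B3), we obtain
$$
\mathbb E(Y-K)^+\ge\sum_n\mathbb E[h_nX_n-h_{n+1}X_{n+1}+\delta_{n+1}X_{n+1}]=\sum_n\mathbb E[\delta_nX_n],
$$
where we used $0\le\mathbb E[h_nX_n]\le\mathbb E[w_nR_n]\to0$. Together with (B5), this proves (B4). ∎

### B.4 Proof of Theorem 1 and Corollary 2

**Periodic review.** Take independent pairs $(S_i,Y_i)$ from Lemma 7. By Lemma 5, property (d) and (B1),
$$
V^*\ge\mathbb E\min_iY_i.
$$

Condition on $(S_j,Y_j)=(m,y)$ and on $I=j$. The second condition says that $S_i>m$ for $i<j$ and $S_i\ge m$ for $i>j$. The variables $Y_i$, $i\ne j$, therefore remain independent, and (c) applies to each of them. With $Q_j=\min_{i\ne j}P_i$, the comparison (B1) gives
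$$
\mathbb E\big[\min_iY_i\ \big|\ I=j,\ S_j=m,\ Y_j=y\big]\ge\mathbb E[y\wedge mQ_j]. \tag{B6}
$$
Since $m\ge y$ by (b), the right side is at least $\rho_jy$. By (a) and Lemma 6,
$$
\mathbb E[Y_j;\,I=j]=\mathbb E[Y_jg_j(S_j)]=V_j^E.
$$
This proves (3).

Taking $m=N_i(0)$ and $J=[m,\infty)$ in (c) gives $\mathbb E[Y_i\wedge K]\ge\mathbb E[V^SP_i\wedge K]$. The static bound in (4) then follows from (B1).

**Continuous review.** Let $\Delta=2^{-k}$ and $k\to\infty$. Rounding stopping times up shows that $L_i^\Delta$ decreases to its continuous-review version. The convergence is uniform, by Dini's theorem on $[0,\infty]$. Hence the optimal costs converge, by Lemma 5 and (B1), and the static bound passes to the limit.

By right-continuity of $N_i$, we have $S_i^\Delta\uparrow S_i$ almost surely. If $S_1,\dots,S_d$ are almost surely distinct, then $I^\Delta\to I$ almost surely. Lemma 6 and dominated convergence then give (3).

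In general, multiply $C_i$ by $1+i\epsilon$, which preserves its risk bound. For $i\ne j$, the events $\{(1+i\epsilon)S_i=(1+j\epsilon)S_j\}$ are disjoint for different $\epsilon>0$. Ties therefore have probability zero for all but countably many $\epsilon$. Let $\epsilon\downarrow0$ along the remaining values. The minimizing label converges to $I$, so both sides of (3) converge to their unperturbed values.

**The smallest weight.** For $0<\kappa<1$, we have $\mathbb E[P-K;\,U\le x^{-1/\kappa}]=x^{-1/\kappa}(x-K)$ for all $x\ge1$. Up to a null set, $\{P>K\}$ is an event of this form. Hence
$$
\mathbb E[P\wedge K]=1-\sup_{x\ge1}x^{-1/\kappa}(x-K)^+. \tag{B7}
$$
This is non-increasing in $\kappa$, and it lies between its values $0$ at $\kappa=1$ and $1\wedge K$ at $\kappa=0$. By (B1), $\rho_a=\min_j\rho_j$, which completes the proof of (4).

**Sharpness.** Let $\Delta=0$ and $C(t)=\gamma e^{\sigma B(t)}$ with $\sigma=\kappa\sqrt{2\alpha}>0$, so that $N=e^{\sigma B}$. The first time $\tau_x$ at which $N$ reaches $x\ge1$ satisfies $\mathbb Ee^{-\alpha\tau_x}=x^{-1/\kappa}$. By (B2) and (B7),
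$$
L(K)\le\mathbb E[P\wedge K]. \tag{B8}
$$
This also holds for $\sigma=\kappa=0$.

A portfolio of $d$ such technologies with parameters $\kappa_i$ has $V^S=1$ and $V^*\le\mathbb E\min_iP_i$. Now replace technology $a$ by one with constant cost $\alpha$. Every volatile technology has $S_i>1$ almost surely, so Lemma 6 gives $V^E=1$, while $V^*\le\rho_a$. Both inequalities in (4) are thus attained.

**Explicit constants.** When all $\kappa_i=\kappa$, the minimum of $n$ of the $P_i$ exceeds $x\ge1-\kappa$ with probability $((1-\kappa)/x)^{n/\kappa}$. Therefore
$$
1-\rho_a=\int_{1-\kappa}^1\Big[1-\Big(\frac{1-\kappa}{x}\Big)^{(d-1)/\kappa}\Big]dx=s_d(\kappa),\qquad
\mathbb E\min_iP_i=\frac{(1-\kappa)d}{d-\kappa}=1-\hat s_d(\kappa).\qquad∎
$$

### B.5 Proof of Theorem 3

Take all $\kappa_i=\kappa$ and write $s=s_d(\kappa)$. The right side of (B6) is concave in $y$. It equals $y$ at $y=(1-\kappa)m$, and it equals $(1-s)m$ at $y=m$. By Lemma 7(b), it is therefore at least $y-\frac s\kappa(y-(1-\kappa)m)$. Taking expectations gives, for $\Delta>0$,
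$$
V^E-V^*\le\frac s\kappa\big(V^E-(1-\kappa)\,\mathbb ES_{\min}\big). \tag{B9}
$$
The limiting argument of Appendix B.4, with monotone convergence for $\mathbb ES_{\min}^\Delta$, extends (B9) to $\Delta=0$.

Now let $\Delta=0$. Since $N_j$ is continuous, it equals $m$ when it first passes a level $m\ge N_j(0)$. Hence $\mathbb E[H_j;\,S_j>m]=m\,\mathbb P(S_j>m)$ for such $m$. It follows that, for all $m>0$,
$$
\mathbb E[H_j-N_j(0);\,S_j\le m]=-(m-N_j(0))^+\,\mathbb P(S_j>m).
$$
Taking left limits gives the same identity for the events $\{S_j<m\}$ and $\{S_j\ge m\}$. Condition on the other technologies, take $m=\min_{i\ne j}S_i$, and note that $m=S_{\min}$ when $I\ne j$. Summing over $j$, Lemma 6 yields
$$
V^E=\mathbb E\Big[N_I(0)-\sum_{j\ne I}\big(S_{\min}-N_j(0)\big)^+\Big]. \tag{B10}
$$
Since $V^S\le N_I(0)\le S_{\min}$, this implies
$$
V^S-(d-1)\big(\mathbb ES_{\min}-V^S\big)\le V^E\le V^S.
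$$
Substituting the resulting lower bound on $\mathbb ES_{\min}$ into (B9) gives
$$
\frac{V^E-V^*}{s}\le V^S-\frac{d-\kappa}{\kappa(d-1)}(V^S-V^E),
$$
which is (5).

The portfolio in Appendix B.4 with one constant cost has $V^S=V^E=1$ and $V^E-V^*=s$. In the portfolio of $d$ identical volatile technologies, $\mathbb P(S_i>x)=x^{-1/\kappa}$ for $x\ge1$, so $\mathbb ES_{\min}=d/(d-\kappa)$. Then (B10) gives $V^S-V^E=\hat s_d(\kappa)$, with $V^S=1$. ∎

### B.6 Proof of Theorem 4

Corollary 2 gives $\bar s\le s_d(\kappa)$. For the converse, fix $\epsilon>0$ and put $m=e^{\epsilon\sigma}$. Choose initial costs so that $N_1(0)=1$ and $N_i(0)=m$ for $i\ge2$.

The ENPC strategy uses technology 1 at least until $N_1$ first passes $m$. Hence
$$
V^E\ge1-m\pi,\qquad \pi=\mathbb P(S_1>m).
$$
Let $G$ be the function (1) for technology 1, and fix $t_0>0$. Passing $m$ before time $t_0$ requires $B$ to exceed $\epsilon$. Passing it later requires $e^{\sigma B}$ to exceed $G(0)/G(t_0)$. Therefore
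$$
\pi\le e^{-\epsilon^2/(2t_0)}+\big(G(t_0)/G(0)\big)^{1/\kappa}. \tag{B11}
$$

Next let $z_i\to\infty$ for $i\ge2$, keeping $N_i(0)=m$. Then $C_i(0)\to\gamma m$, and $C_i(t)\le C_i(0)e^{\sigma B_i(t)}$. We also have $L_1(K)\le m\wedge K$. Lemma 5, (B1) and (B8) give $\limsup V^*\le m(1-s_d(\kappa))$. Whenever $m\pi<1$, we conclude that
$$
1-\bar s\le\frac{m\,(1-s_d(\kappa))}{1-m\pi}. \tag{B12}
$$

**Part 1.** The function $G(t)$ is proportional to $\int_0^\infty e^{-\gamma u}(z_1+t+u)^{-\omega}du$. If $\omega\ge1$ and $z_1\to0$, this integral diverges at $t=0$ and stays bounded at $t=t_0$. So $G(t_0)/G(0)\to0$. In (B11) and (B12), let $z_1\to0$, then $t_0\to0$, and then $\epsilon\to0$. This gives $\bar s\ge s_d(\kappa)$.

**Part 2.** Take $z_1=1$. For $t\le1$ and $\sigma^2\le\alpha$,
$$
-\frac{G'(t)}{G(0)}\ge\frac{\alpha\omega}{2}\int_0^\infty e^{-\alpha u}(2+u)^{-\omega-1}du=:c>0.
$$
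Hence $G(t_0)/G(0)\le e^{-ct_0}$ for $t_0\le1$. With $t_0=\sqrt\sigma$, both terms in (B11) are $o(\sigma)$. Then (B12) gives
$$
\bar s\ge s_d(\kappa)-\epsilon\sigma-o(\sigma).
$$
Finally, $s_d(\kappa)/\kappa\to(d-2+e^{1-d})/(d-1)>0$ as $\kappa\to0$. Since $\epsilon$ was arbitrary, $\bar s/s_d(\kappa)\to1$. ∎
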